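# A Short Regret Analysis of Optimistic Model-Based Reinforcement Learning through Peak Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic model-based reinforcement learning explores by planning with the most favorable dynamics that the data allow. For the H-UCRL algorithm, Curi, Berkenkamp and Krause (2020) bound the resulting regret for any calibrated Lipschitz model. However, their proof carries a separate uncertainty term for every time step through a long chain of estimates. In this paper, we show that one number per episode suffices: the *peak uncertainty* along the real trajectory. The proof then consists of a geometric series and an elementary exponential moment bound. It needs no external lemma and improves the bound by at least a factor $\sqrt N$, where $N$ is the horizon. It also repairs a step of the original proof that treats expected uncertainties as observed ones.

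## 1 Introduction

An optimistic agent plans with one system and acts on another. It incurs regret when the trajectory it imagines is better than the one it experiences, but it learns only along the latter. A regret analysis must therefore show that the two trajectories can separate only if the *real* one visits a point where the model is uncertain.

Curi et al. (2020, Theorem 1) carry this out for Hallucinated Upper Confidence Reinforcement Learning (H-UCRL). For $T$ episodes of length $N$, they state the high-probability bound

$$R_T\le \mathcal O\Big(L_\sigma^N\beta_{T-1}^N\sqrt{TN^3I_T}\Big),\tag{1}$$

where $\beta_{T-1}$ scales the confidence intervals, $L_\sigma$ is the Lipschitz constant of the uncertainty, and $I_T$ measures model complexity. Their proof passes through seven lemmas and two corollaries. Much of it records how each time step contributes to each later error, and then discards that information.

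**Contributions** We give a shorter proof of (1) under the same assumptions. The key idea is to replace the uncertainty along the real trajectory by its maximum *before* propagating any error. The distance between the two trajectories then satisfies a recursion with constant coefficients, and each episode behaves like one round of a bandit problem (Section 3). The complete proof is in Appendix A.2. It includes a concentration step that the original omits. This step adds a lower-order term, and we show that some such correction is necessary (Appendix B.1).

**Related Work** The closest work is Curi et al. (2020). We keep their use of optimism, their coupling of two trajectories through shared noise, and their one-step triangle inequality. Later analyses of hallucinated control under Lipschitz assumptions repeat their induction (Curi et al., 2021) or invoke their lemmas (Sessa et al., 2022; Sukhija et al., 2023). We know of no shorter earlier proof of (1).

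Other arguments are available in different settings. Kakade et al. (2020) and Flynn et al. (2026) assume Gaussian noise, and Sukhija et al. (2025) replace hallucination with a reward bonus. Treven et al. (2023) study deterministic continuous-time systems and restrict the planner to Lipschitz dynamics. They also use the most uncertain point of a trajectory, but do so after deriving their regret bound, in order to choose measurement times and bound the model complexity.

Our tools are standard. Geometric growth of a *uniform* one-step error is the discrete Grönwall inequality, used in model-based learning by Asadi et al. (2018). Summing confidence widths by Cauchy–Schwarz follows bandit analyses such as Srinivas et al. (2012). The exponential comparison of nonnegative variables with their conditional means is also well known; see, e.g., Rosenberg et al. (2020) and Hu et al. (2025, Lemma 3). We prove everything that we use.

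## 2 Problem Statement and Background

We work in the setting of Curi et al. (2020). States lie in $\mathcal S\subseteq\mathbb R^p$, actions lie in a compact set $\mathcal A\subset\mathbb R^q$, and

$$s_{n+1}=f(s_n,a_n)+\omega_n.$$

We write $z=(s,a)$ and use Euclidean norms throughout.

**Assumption 1 (System properties).** The unknown function $f$ is $L_f$-Lipschitz. The noise is i.i.d. across steps and episodes, with sub-Gaussian entries.

The tail condition serves only to make expected returns finite.

### 2.1 Model-based Reinforcement Learning

**Objective** Every episode starts at $s_0$ and has $N$ transitions. For a known reward $r$, the return of a policy $\pi\in\Pi$ under dynamics $g$ is

$$J(g,\pi)=\mathbb E\sum_{n=0}^N r(s_n,\pi(s_n)),\qquad s_{n+1}=g(s_n,\pi(s_n))+\omega_n.$$

Let $\pi^*$ maximize $J(f,\cdot)$ over $\Pi$.

**Model-learning** Episode $t$ produces a list $\mathcal D_t$ of $N$ transitions. From $\mathcal D_1,\dots,\mathcal D_t$, the model computes a mean $\mu_t(z)\in\mathbb R^p$ and an uncertainty $\sigma_t(z)\in\mathbb R_{\ge0}^p$. Given a nondecreasing sequence $\beta_t>0$, the plausible dynamics are

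$$\mathcal M_t=\{g:\ |g(z)-\mu_t(z)|\le\beta_t\sigma_t(z)\text{ elementwise, for all }z\}.$$

**Assumption 2 (Calibrated model).** The event $\mathcal E=\{f\in\mathcal M_t\text{ for all }t\ge0\}$ has probability at least $1-\delta$.

### 2.2 Exploration Strategy

H-UCRL optimizes jointly over a policy and a hallucinated control $\eta(\cdot)\in[-1,1]^p$, using the dynamics $\mu_{t-1}+\beta_{t-1}\operatorname{diag}(\sigma_{t-1})\eta$. These are exactly the members of $\mathcal M_{t-1}$, so the algorithm selects

$$(\pi_t,\tilde f_t)\in\operatorname*{argmax}_{\pi\in\Pi,\ g\in\mathcal M_{t-1}}J(g,\pi)\tag{2}$$

and runs $\pi_t$ on the real system. As in the original analysis, maximizers are taken to exist and be measurable, and the assumptions apply wherever real or simulated trajectories go.

## 3 Theoretical Analysis

We bound the cumulative regret $R_T=\sum_{t=1}^T\big(J(f,\pi^*)-J(f,\pi_t)\big)$. This requires one more assumption.

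**Assumption 3 (Continuity).** Each $\sigma_t$ is $L_\sigma$-Lipschitz, each $\pi\in\Pi$ is $L_\pi$-Lipschitz, and $r$ is $L_r$-Lipschitz.

Curi et al. (2020) also assume that $\mu_t$ is Lipschitz, which we do not need.

**Model complexity** Their complexity measure is the largest total squared uncertainty that any data could produce,

$$I_T=\sup_{\mathcal D_1,\dots,\mathcal D_T}\ \sum_{t=1}^T\sum_{z\in\mathcal D_t}\|\sigma_{t-1}(z)\|^2.$$

Here each $\mathcal D_t$ ranges over lists of $N$ transitions in $\mathcal S\times\mathcal A\times\mathcal S$, and $z$ ranges over their inputs. In particular, $I_T$ is deterministic. We consider only $T$ with $I_T<\infty$, since (1) is otherwise vacuous.

**Peak uncertainty** Let $z_{n,t}$ be the real state-action pair at step $n$ of episode $t$. We summarize the episode by

$$u_t=\max_{0\le n<N}\|\sigma_{t-1}(z_{n,t})\|,\qquad\text{so that}\qquad\sum_{t=1}^Tu_t^2\le I_T.\tag{3}$$

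The inequality holds because the observed data are one candidate in the supremum.

**General regret bound** Let $\ell=\sqrt{1+L_\pi^2}$, which is a Lipschitz constant for $s\mapsto(s,\pi(s))$, and set

$$L_t=\ell\,(L_f+2\beta_{t-1}L_\sigma),\qquad C_t=2\ell L_r\beta_{t-1}\sum_{k=0}^{N-1}(N-k)L_t^k.$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that the real states and actions lie in $\mathcal S$ and $\mathcal A$. There is a random variable $\xi$, the same for all $T$, with $\mathbb E e^\xi\le2$ such that, with probability at least $1-\delta$, H-UCRL satisfies*

$$R_T\le\Big(4+\frac{2\xi}{\sqrt T}\Big)\,C_T\sqrt{T I_T}\qquad\text{for all }T\ge1.$$

We prove Theorem 1 in Appendix A. To see that it gives (1), note that the $\mathcal O$-term there abbreviates the explicit quantity

$$B_T=2\ell L_r\beta_{T-1}(1+L_T)^{N-1}\sqrt{TN^3I_T}.$$

See Lemma 7 and the proof of Theorem 2 in Curi et al. (2020); we have corrected their $\sqrt{1+L_\pi}$ to $\ell$. Since $\sum_{k<N}(N-k)L^k\le N(1+L)^{N-1}$ for $L\ge0$, we have

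$$C_T\sqrt{TI_T}\le B_T/\sqrt N.$$

If $L_T\ge2$, the sum is at most $L_T^{N-1}\sum_{j\ge0}(j+1)2^{-j}=4L_T^{N-1}$, and the entire factor $N^{3/2}$ disappears.

**Confidence level** Theorem 1 yields (1) both asymptotically and for finite $T$.

- With probability at least $1-\delta$, we have $R_T=\mathcal O(B_T/\sqrt N)$. The constant is at most $4+2|\xi|$ for all $T$, and at most $5$ once $T\ge4\xi^2$.
- For $\delta'\in(0,1)$, Markov's inequality gives $\mathbb P(\xi>\log(2/\delta'))\le\delta'$. Hence, with probability at least $1-\delta-\delta'$,
$$R_T\le\Big(4+\frac{2\log(2/\delta')}{\sqrt T}\Big)\frac{B_T}{\sqrt N}\qquad\text{for all }T\ge1.$$
Calibrating at level $\delta/2$ and taking $\delta'=\delta/2$ gives overall confidence $1-\delta$.

One could also read (1) as asserting a deterministic constant for every finite $T$, with no failure probability beyond that of calibration. Appendix B.1 shows that this reading is false.

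## 4 Conclusions

The regret of an H-UCRL episode is at most a multiple of its expected peak uncertainty, and the squared peaks sum to at most $I_T$. These two facts suffice for the general regret bound, with a better dependence on the horizon. The result uses the same $\beta_t$ and $I_T$ as the original, so estimates of these quantities for Gaussian process models can be substituted unchanged.

## Broader Impact

This work concerns the analysis of an existing algorithm. A shorter proof may make its guarantee easier to verify and to adapt.

# Appendix

Appendix A proves Theorem 1 and compares the proof with the original. Appendix B contains two examples, which the proof does not use.

## A Proof of the Regret Bound

### A.1 Notation

We write $\mathbb E_t$ for expectation given the history before episode $t$. This history determines $\pi_t$, $\tilde f_t$, $\sigma_{t-1}$, $\beta_{t-1}$, and whether $f\in\mathcal M_{t-1}$. It is independent of the noise in episode $t$.

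### A.2 Bounding the Regret

We first treat a single episode.

**Lemma 1.** *If $f\in\mathcal M_{t-1}$, then $J(f,\pi^*)-J(f,\pi_t)\le C_t\,\mathbb E_tu_t$.*

*Proof.* Abbreviate $\beta=\beta_{t-1}$, $\sigma=\sigma_{t-1}$ and $z_n=z_{n,t}$. Run $\pi_t$ on $\tilde f_t$ with the noise of the real episode. Call the resulting state-action pairs $\tilde z_n$, and let $d_n=\|\tilde z_n-z_n\|$.

Both $f$ and $\tilde f_t$ lie in $\mathcal M_{t-1}$, so $\|\tilde f_t-f\|\le2\beta\|\sigma\|$ pointwise. For $n<N$ we also have $\|\sigma(\tilde z_n)\|\le u_t+L_\sigma d_n$. Since the noise cancels,

$$d_{n+1}\le\ell\,\|\tilde f_t(\tilde z_n)-f(z_n)\|\le\ell\,\big(2\beta\|\sigma(\tilde z_n)\|+L_fd_n\big)\le2\ell\beta u_t+L_td_n.$$

As $d_0=0$, this gives $d_n\le2\ell\beta u_t\sum_{k<n}L_t^k$. The pair $(\pi^*,f)$ is feasible in (2), and therefore

$$J(f,\pi^*)-J(f,\pi_t)\le J(\tilde f_t,\pi_t)-J(f,\pi_t)\le L_r\,\mathbb E_t\sum_{n=0}^Nd_n\le C_t\,\mathbb E_tu_t.\qquad\square$$

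It remains to sum over episodes.

*Proof of Theorem 1.* Fix $T$. For $t\le T$, let $v_t=u_t/\sqrt{I_T}$, with $0/0=0$, and put $X_T=\frac12\sum_{t\le T}\mathbb E_tv_t$. By (3) and Cauchy–Schwarz, $v_t\in[0,1]$ and $\sum_{t\le T}v_t\le\sqrt T$.

Since $e^{-v}\le1-v/2$ on $[0,1]$,

$$\mathbb E_te^{-v_t}\le1-\tfrac12\mathbb E_tv_t\le e^{-\frac12\mathbb E_tv_t}.$$

The tower rule gives $\mathbb E\exp\big(X_T-\sum_{t\le T}v_t\big)\le1$, so $\mathbb Ee^{X_T}\le e^{\sqrt T}$. Thus $\xi=\sup_T(X_T-2\sqrt T)$ satisfies

$$\mathbb Ee^\xi\le\sum_{T\ge1}e^{-\sqrt T}\le\int_0^\infty e^{-\sqrt x}\,dx=2.$$

On $\mathcal E$, Lemma 1 applies to every episode. As $C_t\le C_T$ for $t\le T$, we obtain for all $T$

$$R_T\le C_T\sum_{t\le T}\mathbb E_tu_t=2C_T\sqrt{I_T}\,X_T\le2C_T\sqrt{I_T}\,\big(2\sqrt T+\xi\big).\qquad\square$$

### A.3 Comparison to Curi et al. (2020)

The original proof establishes by induction a bound on $d_n$ in terms of the convolution $\sum_{i<n}L_t^{n-1-i}\|\sigma(z_i)\|$, and then bounds its weights uniformly (their Lemma 4). It next collapses a double sum over time steps, squares the regret, moves the square inside the expectation, and applies Cauchy–Schwarz within the episode (their Lemma 5). With $u_t$, one geometric series replaces all of these steps. The factor $\sqrt N$ that we save is the cost of their Cauchy–Schwarz step.

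Their Lemma 7 then uses the inequality

$$\sum_{t=1}^T\mathbb E_t\sum_{n<N}\|\sigma_{t-1}(z_{n,t})\|^2\le I_T.\tag{4}$$

If (4) were available, our proof would end one line after Lemma 1, with $R_T\le C_T\sqrt{TI_T}$. However, $I_T$ controls the uncertainty at the points that were actually added to the data, whereas (4) also averages over points that were not. The exponential moment bound is needed only to close this gap.

## B Sharpness of the Analysis

### B.1 The Concentration Term

We show that (4) can fail, and that no deterministic $o(T)$ regret bound holds in general at confidence exactly $1-\delta$.

**System** Let $N=2$, $\mathcal S=\mathbb R$, $\mathcal A=[0,1]$, $s_0=0$ and $f=0$, with noise uniform on $\{-1,1\}$. Let $r(s,a)=s-a/12$, and let $\Pi$ consist of the constant policies $0$ and $1$. Their true returns are $0$ and $-1/4$.

**Model** Fix an integer $k\ge1$, and let $\delta=2^{-k}$ and $\beta_t=1$. Start from $\mu_0=0$ and $\sigma_0(s,a)=\min\{a,\max\{s,0\}\}$. The model changes in only two ways:

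1. Once the data contain an input with $\sigma_0>0$, it sets $\sigma=0$ permanently.
2. If each of the first $k$ episodes ends at $s_2=1$, it then sets $\mu(s,a)=a$ and $\sigma=0$ permanently.

Calibration fails exactly when the second rule applies, which has probability $\delta$. Every $\mu_t$ and $\sigma_t$ is $1$-Lipschitz, so all assumptions hold. For any data, at most one episode contributes to $I_T$. Hence $I_T=2$ and $B_T=\mathcal O(\sqrt T)$.

**Regret** Policy $0$ always has optimistic return $0$. Policy $1$ has optimistic return $1/4$ under the initial model and $7/4$ under the miscalibrated one. H-UCRL therefore selects policy $1$ in both cases.

Let $G_T$ be the event that $s_1=-1$ in each of the first $T$ episodes. It has probability $2^{-T}$ and is independent of $\mathcal E$. On $G_T\cap\mathcal E$, the model does not change during these episodes. The left side of (4) then equals $T/2$, which exceeds $I_T$ for $T>4$.

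Moreover, $R_T=T/4$ on $G_T\cap\mathcal E$, while $R_T\ge(T-k)/4$ outside $\mathcal E$. Consequently, for every $T$,

$$\mathbb P\big(R_T\ge(T-k)/4\big)\ge\delta+(1-\delta)2^{-T}>\delta.$$

A valid form of (1) must therefore allow either a random term, such as $\xi$, or some additional failure probability.

### B.2 The Constant in Lemma 1

Although passing to the peak uncertainty looks crude, the constant $C_t$ cannot be reduced by any fixed factor. Take a noiseless scalar system with $s_0=0$, $f(s,a)=L_fs$, and the same two policies, so that $\ell=1$. For $\lambda,\beta>0$ and $\varepsilon\in(0,1)$, let

$$\sigma(s,a)=\lambda|s|+\varepsilon a,\qquad\mu=f+\beta\sigma,\qquad r(s,a)=s-\frac{(1-\varepsilon)D}{N+1}\,a,$$

where $D=2\beta\varepsilon\sum_{k<N}(N-k)(L_f+2\beta\lambda)^k$. The model is calibrated and the real state remains at $0$.

Policy $0$ has optimistic return $0$. Under policy $1$ with $\eta=1$, the simulated states satisfy $\tilde s_{n+1}=(L_f+2\beta\lambda)\tilde s_n+2\beta\varepsilon$. They sum to $D$, so the simulated return is $\varepsilon D>0$. H-UCRL thus selects policy $1$, with $u_t=\varepsilon$ and regret $(1-\varepsilon)D$. As $\varepsilon\to0$, we have $L_\sigma\to\lambda$ and $L_r\to1$, and the ratio of the two sides of Lemma 1 tends to $1$.
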